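# Interpolated Value Iteration for CVaR MDPs: a Short Proof of the Corrected Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we revisit the main theorem of Chow, Tamar, Mannor and Pavone (2015), an error bound for interpolated value iteration in Markov decision processes (MDPs) with a conditional-value-at-risk (CVaR) objective. As Hau, Delage, Ghavamzadeh and Petrik showed, the theorem is false as printed, so it cannot be proved at full strength. Our first contribution is a short, elementary proof of the corrected theorem, in which the error is measured from the fixed point of the Bellman operator. The proof needs no Lipschitz estimates and no regularity of the iterates, and it allows any bounded initial guess. Our second contribution is to show that this recovers the printed theorem on every instance where that theorem is true. Finally, we prove the printed bounds on all instances for a different, threshold-based iteration.

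## 1 Introduction

A CVaR MDP asks for a policy that minimizes the mean of the worst $\alpha$-fraction of outcomes of a total discounted cost. Chow et al. [4] proposed to append the confidence level to the state, run value iteration, and interpolate on a logarithmic grid of levels. Their main result (Theorem 7, "Convergence and Error Bound") asserts that the output lies below the optimal CVaR and approaches it at a linear rate as the grid is refined.

Their argument has two parts. The first bounds the distance from the output to the fixed point $V^\dagger$ of a Bellman operator. The second identifies $V^\dagger$ with the optimal CVaR $V^*$, and this identification is false in general. **We therefore do not prove the printed theorem for all MDPs.** We give a much shorter proof of the first part, replace the second by the valid inequality $V^\dagger\le V^*$, and show that nothing more of the printed statement can be saved.

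*Literature review*: The Bellman operator of [4] comes from a decomposition of CVaR for a fixed policy, due to Pflug and Pichler [10]. Hau et al. [8] showed that extending it to policy optimization involves an invalid exchange of a minimum and a maximum, and gave the first counterexample. That $V^\dagger$ is only a lower bound is known from their work, and is studied further by Feinberg and Ding [5] and by Godbout and Durand [6]. An exact formulation, which tracks a cost threshold, is due to Bäuerle and Ott [2]. It was discretized by Bastani et al. [1] for finite horizons and by Muni et al. [9] for discounted problems.

The only proof of the interpolation estimate that we know is the original one. It shows that every iterate, multiplied by the level, is concave and Lipschitz. This takes two concavity lemmas and three Lipschitz lemmas, one of which uses Lagrange multipliers and an envelope theorem. The error is then estimated in four cases.

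*Contributions*: First, we prove the interpolation estimate by applying it to the *fixed point* in place of the iterates. Interpolation is a weighted average, so the estimate passes to the iterates automatically. This use of averaging is familiar from approximate dynamic programming [7, 3]. For the fixed point, monotonicity replaces all the Lipschitz analysis. Second, we deduce that the printed theorem holds exactly when $V^\dagger=V^*$ at the initial state and level. The only outside result used for these two contributions is Banach's fixed point theorem.

*Organization*: Section 2 fixes notation, and Section 3 treats the Bellman equation. Section 4 states the printed theorem and its correction. Section 5 gives a counterexample, and Section 6 concludes. The proofs are in Appendix A, and the threshold-based iteration is in Appendix B.

## 2 Preliminaries and Problem Formulation

### 2.1 Conditional Value-at-Risk

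For a bounded random cost $Z$ and a level $\alpha\in(0,1]$, define, following [11],

$$\mathrm{CVaR}_\alpha(Z)=\min_{w\in\mathbb R}\Big\{w+\frac1\alpha\,\mathbb E\big[(Z-w)^+\big]\Big\}.\tag{1}$$

The minimum is attained in any closed interval containing the range of $Z$. A change of variable gives $\mathrm{CVaR}_\alpha(c+\gamma Z)=c+\gamma\,\mathrm{CVaR}_\alpha(Z)$ for $c\in\mathbb R$ and $\gamma\ge0$.

### 2.2 Markov Decision Processes

We fix finite sets $\mathcal X$ of states and $\mathcal A$ of actions, costs $C(x,a)\in[-C_{\max},C_{\max}]$, transition probabilities $P(x'|x,a)$, and a discount factor $\gamma\in[0,1)$. The set of deterministic history-dependent policies is $\Pi_H$. We write

$$Z=\sum_{t\ge0}\gamma^tC(x_t,a_t),\qquad D=\frac{\max C-\min C}{1-\gamma}.$$

### 2.3 Problem Formulation

The goal is to approximate, at a given initial state $x_0$ and level $\alpha$, the function

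$$V^*(x,y)=\inf_{\mu\in\Pi_H}\mathrm{CVaR}_y(Z\mid x,\mu),\qquad y\in(0,1].$$

## 3 The Bellman Equation and Its Fixed Point

For $y\in[0,1]$, let $\mathcal U(y,x,a)$ be the set of $\xi:\mathcal X\to[0,\infty)$ with $y\xi\le1$ and $\sum_{x'}P(x'|x,a)\xi(x')=1$. The Bellman operator of [4] acts on bounded functions $V:\mathcal X\times[0,1]\to\mathbb R$ by

$$\mathbf T[V](x,y)=\min_{a}\Big[C(x,a)+\gamma\sup_{\xi\in\mathcal U(y,x,a)}\sum_{x'}P(x'|x,a)\,\xi(x')\,V\big(x',y\xi(x')\big)\Big].\tag{2}$$

At $y=0$ the supremum selects the worst possible successor, as in [4]. The sum in (2) is a weighted average, so for every constant $c$,

$$V\le V'+c\quad\Longrightarrow\quad\mathbf T[V]\le\mathbf T[V']+\gamma c.\tag{3}$$

Hence $\mathbf T$ is a $\gamma$-contraction in the supremum norm and has a unique fixed point $V^\dagger$. We need two facts about it.

**Lemma 1 (Shape of the Fixed Point).** *Suppose $\min C=0$. Then for every $x\in\mathcal X$:*

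1. *$0\le V^\dagger(x,y)\le V^\dagger(x,0)\le D$ for all $y\in[0,1]$.*
2. *The function $y\mapsto yV^\dagger(x,y)$ is concave and nondecreasing on $[0,1]$.*

**Lemma 2 (Lower Bound).** *The gap $G=V^*-V^\dagger$ is nonnegative on $\mathcal X\times(0,1]$.*

The concavity in Lemma 1 was observed in [4], and Lemma 2 is the inequality known from [8, 5]. We prove both lemmas from the definitions.

## 4 Value Iteration with Linear Interpolation

A *grid* assigns to each state $x$ points $0=y_1<y_2<\dots<y_{N(x)}=1$, which may depend on $x$. The method of [4] interpolates $yV(x,y)$ linearly between these points. We denote the interpolant, divided by $y$, by $\mathbf J[V]$. Explicitly, $\mathbf J[V](x,0)=V(x,0)$, and for $y=\lambda y_i+(1-\lambda)y_{i+1}>0$ with $\lambda\in[0,1]$,

$$\mathbf J[V](x,y)=\frac{\lambda y_i}{y}\,V(x,y_i)+\frac{(1-\lambda)y_{i+1}}{y}\,V(x,y_{i+1}).\tag{4}$$

The two weights are nonnegative and sum to one, so

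$$V\le V'+c\quad\Longrightarrow\quad\mathbf J[V]\le\mathbf J[V']+c.\tag{5}$$

The interpolated Bellman operator $\mathbf T_{\mathcal I}$ of [4] is the composition $\mathbf T\mathbf J$.

> **Algorithm 1 (Interpolated CVaR value iteration [4]).** Start from a bounded function $V_0$. For $t=0,1,\dots$, choose a grid, with operator $\mathbf J_t$, and set $V_{t+1}=\mathbf T\mathbf J_t[V_t]$.

Only values at grid points have to be computed. In [4] the grid is fixed or is refined finitely often. By (3) and (5), the iterates then converge geometrically to a limit $\widehat V^*$. We also allow the grid to change forever, in which case $\widehat V^*(x,y)$ denotes any limit point of $V_t(x,y)$.

**Assumption 1.** *There are $\theta\ge1$ and $\epsilon>0$ such that, at every step $t$ and state $x$, the grid satisfies $y_{i+1}\le\theta y_i$ for all $i\ge2$, and $V_t(x,y_2)\ge V_t(x,0)-\epsilon$.*

Theorem 7 of [4] makes this assumption with $y_{i+1}=\theta y_i$. It also requires $V_0$ to be continuous and $yV_0$ to be concave in $y$. Its conclusion is

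$$0\ge\widehat V^*(x_0,\alpha)-V^*(x_0,\alpha)\ge-\frac{\gamma}{1-\gamma}\,O\big((\theta-1)+\epsilon\big),\tag{6}$$

$$\big|V_n(x_0,\alpha)-V^*(x_0,\alpha)\big|\le\frac{O\big((\theta-1)+\epsilon\big)+O(\gamma^n)}{1-\gamma},\tag{7}$$

with implied constants independent of $\theta$, $\epsilon$, $n$ and the grids. We call this statement the *printed theorem*. The corrected statement is as follows.

**Theorem 3 (Corrected Convergence and Error Bound).** *Let $V_0$ be bounded and let Assumption 1 hold. Put*

$$\delta=\max\{\epsilon,\ (1-1/\theta)D\},\qquad R=\|V_0-V^\dagger\|_\infty.$$

*Then, for all $n\ge0$, on $\mathcal X\times[0,1]$,*

$$-\frac{\gamma\delta}{1-\gamma}-\gamma^nR\ \le\ V_n-V^\dagger\ \le\ \gamma^nR.\tag{8}$$

*Consequently, on $\mathcal X\times(0,1]$,*

$$0\ge-G\ge\widehat V^*-V^*\ge-G-\frac{\gamma\delta}{1-\gamma},\qquad|V_n-V^*|\le G+\frac{\gamma\delta}{1-\gamma}+\gamma^nR.\tag{9}$$

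Theorem 3 shows that 1) the first inequality in (6) always holds as printed; 2) all of (6) and (7) hold with $V^\dagger$ in place of $V^*$, uniformly in the level; and 3) the continuity and concavity conditions on $V_0$ are unnecessary.

The shorter argument loses nothing in the constants. We have $R\le\|V_0\|_\infty+C_{\max}/(1-\gamma)$ and $\delta\le D(\theta-1)+\epsilon$. In place of $\delta$, the proof in [4] obtains $2M(\theta-1)+\epsilon$, where $M\ge C_{\max}/(1-\gamma)\ge D/2$ also includes a Lipschitz constant of $yV_0$.

**Corollary 4 (Range of Validity of the Printed Theorem).** *Fix an MDP, a state $x_0$ and a level $\alpha\in(0,1]$. The printed theorem holds for this instance if and only if $G(x_0,\alpha)=0$.*

The full proof of Theorem 3 is in Appendix A.3, and its idea is brief. Shift the costs so that $\min C=0$. A nondecreasing concave function that vanishes at zero changes by at most a factor $\theta$ between $y$ and $\theta y$. Interpolation therefore lowers $V^\dagger$ by at most $\delta$ on $[y_2,1]$. By (5), an iterate that is close to $V^\dagger$ remains close there after interpolation, however irregular it may be. On $[0,y_2]$ the condition on $\epsilon$ does the same job. Applying $\mathbf T$ then multiplies the accumulated error by $\gamma$.

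## 5 A Counterexample

The following example uses the mechanism of Hau et al. [8]. We place it in the discounted setting of [4] so that each hypothesis of the printed theorem can be checked.

Fix $\gamma\in(0,1)$. For $j\in\{0,2,3,4\}$ there is an absorbing state $s_j$ with cost $(1-\gamma)j$ per step. Three further states have zero cost:

- From $x_0$, the process moves to $u$ or $v$, each with probability $1/2$.
- From $u$, it moves to $s_2$.
- From $v$, the *safe* action leads to $s_3$. The *risky* action leads to $s_0$ or $s_4$, each with probability $1/2$.

The choice of action matters only at $v$.

**Proposition 5 (Failure of the Printed Theorem).** *In this MDP, $V^*(x_0,\frac12)=3\gamma^2$ and $V^\dagger(x_0,\frac12)=\frac83\gamma^2$. Take $V_0=0$ and any fixed grid, common to all states, with $y_2\le1/6$ and $y_{i+1}=\theta y_i$ for $i\geq 2$, where $1<\theta\le2$. Then the hypotheses of the printed theorem hold for every $\epsilon>0$, but*

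$$\widehat V^*(x_0,\tfrac12)-V^*(x_0,\tfrac12)\le-\gamma^2/3.$$

## 6 Conclusion

The interpolation error of CVaR value iteration is controlled by the shape of one function, the fixed point, together with the fact that interpolation is an average. This gives a short proof of the corrected main theorem of [4] under weaker hypotheses. The remaining error $G$ belongs to the Bellman equation itself, and no choice of grid reduces it. Reaching the optimal CVaR on all instances requires a different recursion, such as the one in Appendix B.

## Appendix A: Proofs of Theoretical Results

### A.1 Proof of Lemma 1

The zero function has both properties, and both survive limits. Since $V^\dagger=\lim_n\mathbf T^n[0]$, it suffices to show that $\mathbf T[V]$ has them whenever $V$ does.

Property 1 follows from (2), because $0\le V(x',y\xi(x'))\le V(x',0)\le D$, $\ \mathcal U(y,x,a)\subseteq\mathcal U(0,x,a)$, and $0\le C\le(1-\gamma)D$.

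For property 2, put $W(x,y)=yV(x,y)$ and substitute $z=y\xi$:

$$y\,\mathbf T[V](x,y)=\min_a\Bigg[yC(x,a)+\gamma\sup_{\substack{z\in[0,1]^{\mathcal X}\\ \sum_{x'}P(x'|x,a)z(x')=y}}\ \sum_{x'}P(x'|x,a)\,W\big(x',z(x')\big)\Bigg].$$

This also holds at $y=0$, where both sides vanish. A convex combination of vectors feasible for two levels is feasible for the same combination of the levels. As $W$ is concave, the supremum is concave in $y$. Moving a feasible $z$ toward the all-ones vector reaches every higher level. As $W$ is nondecreasing, the supremum is nondecreasing in $y$. Adding $yC(x,a)$, with $C\ge0$, and minimizing over $a$ preserve concavity and monotonicity. ∎

### A.2 Proof of Lemma 2

For $y>0$, values at level zero receive weight zero in (2). So $\mathbf T$ acts on bounded functions on $\mathcal X\times(0,1]$, and (3) holds there.

Fix $x$, a level $y>0$, and a policy $\mu$ with first action $a$. Write $Z=C(x,a)+\gamma Z'$. Given $x_1=x'$, the variable $Z'$ is the total cost of a policy started at $x'$. Hence (1) gives, for every possible successor $x'$, every $\xi\in\mathcal U(y,x,a)$ and every $w\in\mathbb R$,

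$$\xi(x')\,V^*\big(x',y\xi(x')\big)\le\xi(x')\,w+\frac1y\,\mathbb E\big[(Z'-w)^+\mid x_1=x'\big],$$

where the left side is read as zero if $\xi(x')=0$. Average over $x'$, take the supremum over $\xi$, and minimize over $w$. This yields

$$\mathbf T[V^*](x,y)\le C(x,a)+\gamma\,\mathrm{CVaR}_y(Z')=\mathrm{CVaR}_y(Z).$$

As $\mu$ was arbitrary, $\mathbf T[V^*]\le V^*$. Now let $c=\sup(V^\dagger-V^*)$, which is finite. By (3), $V^\dagger=\mathbf T[V^\dagger]\le V^*+\gamma c$. Thus $c\le\gamma c$, and so $c\le0$. ∎

### A.3 Proof of Theorem 3

Adding $k$ to all costs and $k/(1-\gamma)$ to $V_0$ adds $k/(1-\gamma)$ to $V^\dagger$, $V^*$ and every $V_t$. We may therefore assume $\min C=0$.

We claim that, for all constants $b$ and $c$,

$$V^\dagger-b\le V_t\le V^\dagger+c\quad\Longrightarrow\quad V^\dagger-b-\delta\le\mathbf J_t[V_t]\le V^\dagger+c.\tag{10}$$

Fix a state, omit it from the notation, and write $W(y)=yV^\dagger(y)$. By Lemma 1, $W$ is concave, so it lies above its chords and $\mathbf J_t[V^\dagger]\le V^\dagger$. Together with (5), this gives the upper bound in (10).

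For the lower bound, first let $y\in[y_i,y_{i+1}]$ with $i\ge2$. Monotonicity of $W$, and then concavity with $W(0)=0$, give

$$y\,\mathbf J_t[V^\dagger](y)\ \ge\ W(y_i)\ \ge\ \frac{y_i}{y}\,W(y)\ \ge\ \frac{W(y)}{\theta}.$$

Using (5) and $V^\dagger\le D$, we obtain

$$\mathbf J_t[V_t](y)\ \ge\ V^\dagger(y)/\theta-b\ \ge\ V^\dagger(y)-b-\delta.$$

Next let $y<y_2$. Since $y_1=0$, the value $\mathbf J_t[V_t](y)$ equals $V_t(y_2)$ if $y>0$, and $V_t(0)$ if $y=0$. Assumption 1 and Lemma 1 give

$$\mathbf J_t[V_t](y)\ \ge\ V_t(0)-\epsilon\ \ge\ V^\dagger(0)-b-\epsilon\ \ge\ V^\dagger(y)-b-\delta.$$

This proves (10).

Applying $\mathbf T$ to the conclusion of (10) and using (3), we get

$$V^\dagger-\gamma(b+\delta)\le V_{t+1}\le V^\dagger+\gamma c.$$

Induction from $b=c=R$ gives (8). Substituting $V^\dagger=V^*-G$, using Lemma 2, and letting $n\to\infty$ for the bounds on $\widehat V^*$, gives (9). ∎

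### A.4 Proof of Corollary 4

If $G(x_0,\alpha)=0$, then (9) gives (6) and (7).

For the converse, take $V_0=0$ and any $\theta>1$. We construct grids that meet the printed hypotheses for every $\epsilon>0$. Let $p$ be the smallest positive transition probability. Suppose every $V_t(x,\cdot)$ is constant on some interval $[0,\eta]$ with $\eta>0$, as is true for $t=0$. At every state, use the grid $\{0,\theta^{-k},\dots,\theta^{-1},1\}$ with $y_2=\theta^{-k}\le\eta$. Then $V_t(x,y_2)=V_t(x,0)$, and $\mathbf J_t[V_t](x,\cdot)$ is constant on $[0,y_2]$.

In (2), the normalization of $\xi$ forces $\xi\le1/p$ on possible successors. For $y\le py_2$, their levels $y\xi$ thus lie in $[0,y_2]$, and the constraint $y\xi\le1$ is automatic there. So $V_{t+1}(x,\cdot)$ is constant on $[0,py_2]$, and the construction continues.

For this run, (8) gives $\liminf_n\,(V^*-V_n)(x_0,\alpha)\ge G(x_0,\alpha)$. If (7) holds, letting $n\to\infty$, and then $\theta\downarrow1$ and $\epsilon\downarrow0$, forces $G(x_0,\alpha)=0$. ∎

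### A.5 Proof of Proposition 5

From $x_0$, absorption in $s_j$ gives $Z=\gamma^2j$. Under the safe action, $j$ is $2$ or $3$ with equal probability. Under the risky action, $j$ is $0,2,4$ with probabilities $\frac14,\frac12,\frac14$. In both cases the worst half of the outcomes has mean $3$, so $V^*(x_0,\frac12)=3\gamma^2$.

Solving the fixed point equation backwards gives $V^\dagger(s_j,y)=j$, $\ V^\dagger(u,y)=2\gamma$, and

$$yV^\dagger(v,y)=\gamma\min\big\{3y,\ \min\{4y,2\}\big\}=\gamma\min\{3y,2\}.$$

At $(x_0,\frac12)$, the levels passed to $v$ and $u$ are $z$ and $1-z$ for some $z\in[0,1]$. Therefore

$$V^\dagger(x_0,\tfrac12)=\gamma^2\max_{0\le z\le1}\big[\min\{3z,2\}+2(1-z)\big]=\tfrac83\gamma^2,$$

with the maximum at $z=2/3$.

It remains to check Assumption 1. By induction, $V_t(s_j,y)=j(1-\gamma^t)$. Hence $V_t(u,\cdot)$ is constant, and $V_t(v,y)$ is a multiple of $\min\{3,2/y\}$, read as $3$ at $y=0$. The latter function is constant on $[0,2/3]$. Since $\theta\le2$, the grid has a point in $[1/3,2/3]$, so $\mathbf J[V_t](v,\cdot)$ is constant on $[0,1/3]$. At $x_0$ we have $\xi(u),\xi(v)\le2$, so $V_{t+1}(x_0,\cdot)$ is constant on $[0,1/6]$. Thus $V_t(x,y_2)=V_t(x,0)$ for all $t$ and $x$, and (9) gives the stated error. ∎

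## Appendix B: Recovering the Printed Bounds with a Threshold State

In this section we obtain (6) and (7) on every instance by changing the algorithm. Up to normalization, the recursion below is a rounded scheme of Muni et al. [9], built on the formulation of [2]. For mesh $h$, the CVaR error bound in [9, Section 5] is $\gamma h/((1-\gamma)\alpha)$. We remove the factor $1/\alpha$ by charging the rounding error to the threshold along each trajectory. A bound independent of $\alpha$ was known for finite horizons [1, Theorem 3.2].

Normalize $\min C=0$, and assume $\gamma>0$ and $D>0$, the other cases being trivial. Let $h=D/m$ for an integer $m\ge1$, and let $\mathcal W=\{0,h,\dots,D\}$. Write $\rho(s)$ for the least point of $\mathcal W$ that is at least $\min\{s,D\}$. Starting from $U_0=0$, define, for $w\in\mathcal W$,

$$U_{n+1}(x,w)=\min_a\Big[\big(C(x,a)-w\big)^++\gamma\sum_{x'}P(x'|x,a)\,U_n\Big(x',\rho\Big(\frac{w-C(x,a)}{\gamma}\Big)\Big)\Big].$$

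This is ordinary value iteration for a finite discounted MDP on $\mathcal X\times\mathcal W$. We use the standard facts [3] that $U_n$ is its minimal expected $n$-step cost, that $U_n$ converges to its minimal expected infinite-horizon cost $U_\infty$, and that deterministic policies attain these minima. The estimate of the optimal CVaR is

$$\widetilde V_n(x,\alpha)=\min_{w\in\mathcal W}\Big\{w+\frac1\alpha U_n(x,w)\Big\}-h.\tag{11}$$

**Theorem 6 (Error Bound for the Threshold Iteration).** *For all $x\in\mathcal X$, $\alpha\in(0,1]$ and $n\in\{0,1,\dots,\infty\}$,*

$$0\ge\widetilde V_n(x,\alpha)-V^*(x,\alpha)\ge-\frac{h}{1-\gamma}-\gamma^nD.$$

*Moreover, if $w$ attains the minimum in (11), any policy attaining $U_n(x,w)$ has $\mathrm{CVaR}_\alpha$ at most $V^*(x,\alpha)+h/(1-\gamma)+\gamma^nD$.*

Choosing $h\le\gamma((\theta-1)+\epsilon)$ gives (6) and (7) with $\widetilde V_\infty$ and $\widetilde V_n$ in place of $\widehat V^*$ and $V_n$.

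**Proof.** Consider a trajectory with costs $c_t$. Put $w_0=w\in\mathcal W$ and

$$w_{t+1}=\rho\Big(\frac{w_t-c_t}{\gamma}\Big),\qquad L_n=\sum_{t<n}\gamma^t(c_t-w_t)^+,\qquad e=\frac{\gamma h}{1-\gamma}+\gamma^nD.$$

Given $w$, each $w_t$ is a function of the original history. Hence $U_n(x,w)=\min_{\mu\in\Pi_H}\mathbb E[L_n\mid x,\mu]$. We show that on every trajectory

$$(Z-w-e)^+\le L_n\le(Z-w)^+.\tag{12}$$

It suffices to treat finite $n$ and pass to the limit.

For the left inequality, $\rho(s)\le s^++h$ gives

$$(c_t-w_t)^+=c_t-w_t+(w_t-c_t)^+\ge c_t-w_t+\gamma w_{t+1}-\gamma h.$$

Multiply by $\gamma^t$ and sum over $t<n$. Since $w_n\ge0$ and $\sum_{t\ge n}\gamma^tc_t\le\gamma^nD$, we get $L_n\ge Z-w-e$. Also $L_n\ge0$.

For the right inequality, let $Z_t=\sum_{k\ge0}\gamma^kc_{t+k}\in[0,D]$. Then

$$(c_t-w_t)^++\gamma\,(Z_{t+1}-w_{t+1})^+\le(Z_t-w_t)^+.$$

Indeed, if $c_t\ge w_t$, then $w_{t+1}=0$ and equality holds. Otherwise the first term vanishes, and either $w_{t+1}=D\ge Z_{t+1}$ or $\gamma w_{t+1}\ge w_t-c_t$. Each alternative gives the inequality. Multiplying by $\gamma^t$ and summing completes the proof of (12).

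Now take any policy, let $w^*\in[0,D]$ attain the minimum in (1), and put $w=\rho(w^*)\in[w^*,w^*+h]$. By the right inequality in (12),

$$\widetilde V_n(x,\alpha)\le w-h+\frac1\alpha\mathbb E\big[(Z-w)^+\big]\le\mathrm{CVaR}_\alpha(Z).$$

Hence $\widetilde V_n\le V^*$. Conversely, let $w$ attain the minimum in (11), and let $\mu$ attain $U_n(x,w)$. Use the threshold $w+e$ in (1), followed by the left inequality in (12):

$$V^*(x,\alpha)\le\mathrm{CVaR}_\alpha(Z\mid x,\mu)\le w+e+\frac1\alpha U_n(x,w)=\widetilde V_n(x,\alpha)+h+e.$$

Since $h+e=h/(1-\gamma)+\gamma^nD$, both assertions follow. ∎
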